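# Minimax Rates for Average-Reward Offline RL under a Moment Bound on the Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample complexity bounds in average-reward RL are usually stated in terms of the span of the optimal bias. An exception is the $\tilde{\mathcal O}(1/\epsilon^6)$ bound of Lee and Ryu for Anchored Fitted Q-Iteration, which involves only the second moment of the bias under the data distribution. We determine the optimal rates under such moment bounds, for weakly communicating MDPs with Bellman-complete function spaces. If the $p$-th moment is bounded for some $p\ge1$, the minimax sample complexity is $\tilde\Theta(1/\epsilon^4)$, however large $p$ is. It falls to $\tilde\Theta(1/\epsilon^{\max\{2,4-p\}})$ if the data distribution covers its own future, and to $\tilde\Theta(1/\epsilon^2)$ if it is stationary for a behavior policy. One estimator attains all three rates.

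## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from a fixed set of transitions. In the average-reward setup there is no discount factor to set the horizon, and this role usually goes to the span of the optimal bias $Q^\star$. The span is a maximum over states, so one rarely visited trap can make it arbitrarily large.

Lee and Ryu [1] proved a guarantee of a different kind. Their Anchored Fitted Q-Iteration finds an $\epsilon$-optimal policy from $\tilde{\mathcal O}(1/\epsilon^6)$ IID samples, and the bias enters only through $\|Q^\star\|_{2,\mu}$, where $\mu$ is the data distribution. Their relative variant has a better rate but returns to $\|Q^\star\|_\infty$. This suggests a question that, to our knowledge, has not been studied: *is a slower rate the price of measuring the bias under the data distribution?*

**Contribution.** We show that it is, and we find the exact price. For IID data, our upper and lower bounds match, up to logarithms, in the accuracy, the moment bound, the coverage coefficients, and the metric entropy. We then show that for stationary data a first moment already gives the rate $1/\epsilon^2$.

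| | Dataset | Bias condition | Upper bound | Lower bound |
|---|---|---|---|---|
| [1, Thm. 1, 2] | IID / trajectory | $L_2(\mu)$ | $\epsilon^{-6}$ / $\epsilon^{-12}$ | none |
| [1, Thm. 3, 4] | IID / trajectory | sup norm | $\epsilon^{-4}$ / $\epsilon^{-8}$ | none |
| Theorems 1, 2 | IID | $L_p(\mu)$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| Theorems 1, 2 | IID, $\mu$ covers its future | $L_p(\mu)$ | $\epsilon^{-\max\{2,4-p\}}$ | $\epsilon^{-\max\{2,4-p\}}$ |
| Theorems 3, 4 | stationary, IID or trajectory | $L_p(\mu)$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

*Table 1: Dependence on $\epsilon$, up to logarithms, under full coverage and Bellman completeness. Here $p\ge1$ is arbitrary.*

### 1.1 Preliminaries and notations

**Average-reward MDP.** Let $(\mathcal S,\mathcal A,P,r)$ be a finite MDP with $|r|\le1$, and write $x=(s,a)$. For a function $f$ on $\mathcal S\times\mathcal A$, let $V_f=\max_a f(\cdot,a)$ and $Tf=r+PV_f$. Distributions are row vectors, so $\omega f$ is an expectation, and $\|f\|_{p,\omega}=(\omega|f|^p)^{1/p}$.

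Policies are stationary and possibly randomized unless stated otherwise. A policy $\pi$ induces a transition matrix $\mathcal P^\pi$ on state-action pairs, with Cesàro limit $\mathcal P^\pi_*$. Its average reward is $g^\pi=\mathcal P^\pi_*r$.

An MDP is *weakly communicating* if it has a set of mutually accessible states and all other states are transient under every policy. The optimal average reward $g^\star$ is then constant, and $TQ^\star=Q^\star+g^\star$ has a solution [2, Chapters 8–9]. A policy is $\epsilon$-optimal if $\|g^\star-g^\pi\|_\infty\le\epsilon$.

**Coverage coefficient.** Let $\mathcal R(\rho)$ be the closed convex hull of all distributions $\rho\mathcal P^{\pi_1}\cdots\mathcal P^{\pi_k}$ with $k\ge1$. As in [1, Assumption 6], let
$$C_{\mu,\rho}=\sup_{\omega\in\mathcal R(\rho)}\|\omega/\mu\|_\infty .$$

**Dataset.** We observe $\{x_i,r_i,s_i'\}_{i=1}^n$ with $x_i\sim\mu$, $r_i=r(x_i)$, and $s_i'\sim P(\cdot\,|\,x_i)$. We call $\mu$ *stationary* if $\mu\mathcal P^{\pi_b}=\mu$ for a behavior policy $\pi_b$. We consider two sampling models, each with a *lag* $t$.

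- An *IID dataset* has independent transitions, and $t=1$.
- A *single-trajectory dataset* follows $\pi_b$ from a stationary $\mu$. Let $\nu$ be the state marginal of $\mu$ and $P_b$ the state transition matrix of $\pi_b$. The $\beta$-mixing coefficients are $\beta_k=\mathbb E_{s\sim\nu}\mathrm{TV}(P_b^k(s,\cdot),\nu)$. Given a failure probability $\delta$, the lag is any integer $t\ge1$ with $n\beta_{t-1}\le\delta/2$.

Under the exponential mixing assumed in [1], $t$ is polylogarithmic in $n/\delta$.

### 1.2 Conditions on the MDP

**Assumption 1 (coverage).** The MDP is weakly communicating, and $C_{\mu,\rho}\le C$ for some distribution $\rho$.

**Assumption 2 (bias moment).** Some solution $Q^\star$ satisfies $\|Q^\star\|_{p,\mu}\le B$, where $1\le p<\infty$ and $B\ge1$.

Throughout, we write
$$H=C^{1/p}B .$$
We also fix an upper bound $C'\in[C,\infty]$ on $C_{\mu,\mu}$, which measures how well $\mu$ covers its own future. The choice $C'=\infty$ assumes nothing and is the setting of the second half of [1, Theorem 1]. Requiring $C'\ge C$ loses no generality, since one may take $\rho=\mu$.

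## 2 Variance-Penalized Residual Test

### 2.1 Assumptions on the function spaces

We use the function spaces of [1], with zero inherent Bellman error.

**Assumption 3 (star-shaped complete spaces).** We have $\mathcal F_0=\{0\}$. For every $k$, the functions in $\mathcal F_k$ are bounded by $k$, $c\mathcal F_k\subset\mathcal F_k$ for $c\in[0,1]$, and $T\mathcal F_k\subset\mathcal F_{k+1}$.

Given $\epsilon,\delta\in(0,1)$, set
$$K=\frac{6H}{\epsilon},\qquad\gamma=1-\frac1K,\qquad\eta=\frac{\epsilon}{100},\qquad m=\Big\lceil K\ln\frac K\eta\Big\rceil .$$
Let $\mathcal G$ be a smallest sup-norm $\eta$-cover of $\{f\in\mathcal F_m:\|f\|_\infty\le K\}$, and let $\mathcal G'$ be one of $\mathcal F_{m+1}$. Covers consist of elements of the covered set. Let
$$N=\max\{|\mathcal G|,|\mathcal G'|\},\qquad\ell=\ln(8tN^2/\delta).$$
For $p=2$, the index $m$ is within a logarithmic factor of the largest index used in [1].

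### 2.2 The estimator

> **Algorithm 1: Variance-Penalized Residual Test**
>
> **Input:** dataset, $\mathcal G$, $\mathcal G'$, $\gamma$, $\eta$, and $\lambda=C\ell/(2\eta n)$.
>
> 1. For $f\in\mathcal G$, let $\Delta_i(f)=r_i+\gamma V_f(s_i')-f(x_i)$.
> 2. For $f\in\mathcal G$ and $f'\in\mathcal G'$, let $w_{f,f'}=\operatorname{sign}(f'-f)\,\mathbf 1\{|f'-f|>8\eta\}$.
> 3. Choose $\hat f\in\mathcal G$ minimizing
> $$\Phi(f)=\max_{f'\in\mathcal G'}\frac1n\sum_{i=1}^n\Big[w_{f,f'}(x_i)\Delta_i(f)+|w_{f,f'}(x_i)|\big(\lambda\Delta_i(f)^2-7\eta\big)\Big].$$
>
> **Output:** a greedy policy of $\hat f$.

The algorithm looks for a fixed point of $f\mapsto T(\gamma f)$, the Bellman operator with a constant weight decay. It belongs to the family of minimax residual methods [3, 4]. The quadratic penalty lets it adapt to the tails of the noise. It needs to know neither $C'$ nor whether $\mu$ is stationary.

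## 3 Error bounds

Let $e_f=T(\gamma f)-f$. Let $Q_\gamma$ be the optimal $\gamma$-discounted action-value function, so that $e_{Q_\gamma}=0$ and $\|Q_\gamma\|_\infty\le K$. Define the centered value and the noise by
$$U=V_{Q_\gamma}-Kg^\star,\qquad\xi=\gamma\big(U(s')-PU(x)\big),\qquad x\sim\mu,\ s'\sim P(\cdot\,|\,x).$$
Both are bounded by $2K$ in absolute value.

**Proposition 1.** *Under Assumptions 1 and 2 (coverage, bias moment), the following hold.*

*(a) If $\pi$ is greedy for $f$, then*
$$\|g^\star-g^\pi\|_\infty\le2\sup_{\omega\in\mathcal R(\rho)}\|e_f\|_{1,\omega}+\frac{2H}K .$$

*(b) For every distribution $\rho'$ and every $\omega\in\mathcal R(\rho')$, we have $\|U\|_{p,\omega}\le3C_{\mu,\rho'}^{1/p}B$.*

The next proposition reduces all of our upper bounds to a tail estimate for $\xi$.

**Proposition 2.** *Under Assumptions 1, 2, and 3 (coverage, bias moment, star-shaped complete spaces), suppose that $\sigma>0$ satisfies*
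$$\sigma^2\ge Ht,\qquad\mathbb E(\xi^2-\sigma^2)_+\le\sigma^2/C. \tag{1}$$
*If $n\ge C\sigma^2\ell/\eta^2$, then Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$.*

The proofs are in Appendix C.

## 4 Sample complexity with IID data

Define
$$\psi=\min\{1,C'\epsilon^p\},\qquad n_\star=\frac{C^{1+2/p}B^2}{\epsilon^4}\,\psi^{\min\{1,2/p\}} .$$

### 4.1 Upper bound

**Theorem 1.** *Under Assumptions 1, 2, and 3 (coverage, bias moment, star-shaped complete spaces), let the dataset be IID and let $C_{\mu,\mu}\le C'$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy with sample complexity*
$$n=\mathcal O\big(n_\star\ln(2N/\delta)\big).$$

For $p=2$ and $C'=\infty$, this replaces the factor $C^3B^4/\epsilon^6$ of [1, Theorem 1] by $C^2B^2/\epsilon^4$. It also bounds the policy error in the sup norm rather than in $L_2(\rho)$.

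### 4.2 Lower bound

A *learner* maps the dataset to a stationary policy. It may be randomized and may know $r$ and the function spaces. We say that the function spaces have *dimension at most $d$* if, for all $k$ and $\eta>0$, the space $\mathcal F_k$ has an $\eta$-cover of size at most $2^d(1+2k/\eta)^4$. In that case $\ln N=\mathcal O(d+\ln(H/\epsilon))$.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $1\le p<\infty$, $B\ge1$, $4000\le C\le C'\le\infty$ with $C$ finite, $\epsilon\le1/4000$, and $d\in\mathbb N$. If*
$$n\le c\,n_\star d,$$
*then every learner fails to be $\epsilon$-optimal with probability at least $1/5$ on some instance with IID data. The instance is unichain, satisfies Assumptions 1, 2, and 3, has $C_{\mu,\mu}\le C'$, and has function spaces of dimension at most $d$.*

Thus $n_\star d$ is the minimax sample complexity, up to a constant factor once $d\ge\ln(H/\epsilon)$. The proofs are in Appendix D. We note three consequences.

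- If $C'=\infty$, no moment of the bias improves on $1/\epsilon^4$.
- If $C'<\infty$, the exponent is $4-p$ for $1\le p\le2$ and $2$ for $p\ge2$. To see why, note that the noise can have size $1/\epsilon$ with probability of order $\epsilon^p$. These events dominate its variance exactly when $p<2$.
- The uniform stochastic transition condition [1, Assumption 5] bounds $C_{\mu,\mu}$. So the two coverage conditions of [1, Theorem 1], which give the same rate there, have different optimal rates: $1/\epsilon^2$ and $1/\epsilon^4$.

## 5 Sample complexity with stationary data

The instance behind Theorem 2 puts data on noisy states that no policy reaches, which a stationary $\mu$ cannot do. In fact, stationarity turns a first moment of the bias into a second moment of the noise.

**Lemma 1.** *Under Assumptions 1 and 2 (coverage, bias moment), if $\mu$ is stationary, then $\mathbb E\xi^2\le192H\ln K$.*

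The usual total variance argument [5] bounds the variance of a policy's value along that same policy. Lemma 1 bounds the variance of the optimal value along the behavior policy. The idea is that if the behavior policy often reached states of high value, another policy could follow it there and then hold on to that value. Coverage and the moment bound rule this out.

**Theorem 3.** *Under Assumptions 1, 2, and 3 (coverage, bias moment, star-shaped complete spaces), let $\mu$ be stationary and let the dataset be IID or a single trajectory. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy with sample complexity*
$$n=\mathcal O\left(\frac{CH\,(C\ln K+t)\ln(2tN/\delta)}{\epsilon^2}\right).$$

For $p=2$, this improves the $\tilde{\mathcal O}(1/\epsilon^{12})$ bound of [1, Theorem 2] to $\tilde{\mathcal O}(1/\epsilon^2)$. Up to logarithms, the bound is linear in $B$. The factor $C^2H$ is necessary.

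**Theorem 4.** *There is a universal $c>0$ with the following property. Let $1\le p<\infty$, $C\ge4000$, $H=C^{1/p}B\ge12C$, $\epsilon\le1/4000$, and $d\in\mathbb N$. In either sampling model, if*
$$n\le c\,C^2Hd/\epsilon^2,$$
*then every learner fails to be $\epsilon$-optimal with probability at least $1/5$ on some instance. The instance satisfies Assumptions 1, 2, and 3 with function spaces of dimension at most $d$. Its $\mu$ is stationary for the uniform behavior policy, and $\beta_k\le e^{-4Ck/H}$.*

In this range of parameters, the minimax sample complexity for stationary IID data is $\tilde\Theta(C^{2+1/p}Bd/\epsilon^2)$. For a single trajectory, the bounds always match in $\epsilon$ and $d$. They match in all parameters when $H/C\lesssim t\lesssim C$, up to logarithms. The proofs are in Appendix E.

## 6 Conclusion

We determined the optimal rates for average-reward offline RL when the bias is controlled only by a moment under the data distribution. The exponent of $1/\epsilon$ is $4$ in general, $\max\{2,4-p\}$ when the data distribution covers its own future, and $2$ when it is stationary.

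Our results are statistical. Algorithm 1 solves a min-max problem over two covers, whereas Anchored Fitted Q-Iteration needs only regressions. The algorithm also needs to know $C$ and $H$. For stationary data, we have not determined the optimal dependence on the lag, or on $C$ when $H<12C$.

## A Prior works

**Average-reward MDPs.** In tabular MDPs, rates of order $1/\epsilon^2$ are known with a generative model [9, 10], with offline data [11], and with a single trajectory [12]. These bounds depend on a bias span and on the size of the state space. Proposition 1 is a version of the reduction to discounting [8, 9] that uses only moments, in the spirit of [1, Proposition 1]. Mehrabi and Wager [13] study heavy tails of the density ratio in policy evaluation. Here the density ratio is bounded and the bias is heavy-tailed.

**Minimax residual methods.** Algorithm 1 draws on the auxiliary function of [3] and the weighted average Bellman errors of [4]. When $C'=\infty$, the rate in Theorem 1 could also be obtained by combining Proposition 1 with the squared-loss analysis of [4]. We use the variance penalty for the faster rates.

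**Lower bounds.** Foster et al. [7] used a planted subset of a large state space, together with data on unreachable states. The closest work is that of Xi and Xie [6]. They hide slow states among fast ones to prove that discounted Bellman-complete offline RL has quadratic horizon dependence. Their instance has two candidate functions and constant coverage, and its accuracy exponent is $2$.

Both of our constructions use this hiding device, and Theorem 4 uses their idea of a hidden exit rate. In Theorem 2, the large values are confined to states that are rare under $\mu$, while completeness survives rescaling of the functions. This changes the exponent. In Theorem 4, the hiding survives stationary and trajectory data.

## B Preliminaries

**Fact 1** ([2, Theorem 5.5.1]). Given an initial distribution and a history-dependent policy, some sequence of Markov randomized decision rules gives the same law of $(s_k,a_k)$ for every $k$.

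**Lemma 2.** *The set $\mathcal R(\rho)$ is closed under $\omega\mapsto\omega\mathcal P^\pi$ and under redrawing the action from any policy. A history-dependent policy started from $\mathcal R(\rho)$ has all its marginals in $\mathcal R(\rho)$. If the MDP is weakly communicating, $\mathcal R(\rho)$ contains every stationary distribution of every $\mathcal P^\pi$.*

*Proof.* The closure properties hold for the generating distributions, hence for their closed convex hull. The second claim follows from Fact 1.

For the last claim, convexity reduces us to the stationary distribution of one recurrent class of $\pi$. Pick a state $s$ in that class. It lies in the communicating set, so the uniformly random policy reaches it almost surely. Play uniformly until $s$ is reached, and play $\pi$ afterwards. The time averages of the marginals lie in $\mathcal R(\rho)$ and converge to the desired distribution. ∎

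The next lemma is a standard blocking argument [14].

**Lemma 3.** *Consider $J$ fixed functions of a transition. For each function $y$, with values in $[0,M_y]$, mean $\bar y$, and empirical mean $\hat y$, select one of the inequalities*
$$\hat y\le2\bar y+M_yt\ell/n,\qquad\bar y\le2\hat y+2M_yt\ell/n.$$
*All selected inequalities hold with probability at least $1-Jte^{-\ell}-\delta/2$.*

*Proof.* By convexity, $\mathbb Ee^{y/M_y}\le e^{2\bar y/M_y}$ and $\mathbb Ee^{-y/M_y}\le e^{-\bar y/(2M_y)}$. So for $k$ independent transitions, each of
$$\textstyle\sum y\le2k\bar y+M_y\ell,\qquad k\bar y\le2\sum y+2M_y\ell$$
fails with probability at most $e^{-\ell}$.

For a trajectory, split the indices into residue classes modulo $t$. Replacing the transitions of a class by independent ones, from last to first, costs at most $\beta_{t-1}$ in total variation per replacement. The total cost is at most $n\beta_{t-1}\le\delta/2$. Take a union bound and sum over the classes. ∎

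Both lower bounds use $d$ blocks $X_1,\dots,X_d$ of $2M$ states each, with union $X$. An instance is specified by $\theta\in\{\pm1\}^d$ and a split of each block into $M$ *real* and $M$ *decoy* states. Let $W(\pi)$ be the probability that $\pi$, at a uniformly random real state, does not play the sign $\theta_j$ of that state's block. The *reduced dataset* replaces each state in $X_j$ by the index $j$.

**Lemma 4.** *Suppose that:*

*(i) The joint law of the reduced dataset and the types (real or decoy) of the visited states depends only on $\theta$. Given these, the visits to $X$ are independent and uniform within their block and type.*

*(ii) Flipping one coordinate of $\theta$ changes the law of the reduced dataset by at most $1/8$ in KL divergence.*

*Then, for large $M$, the output $\hat\pi$ of any learner satisfies $\mathbb P(W(\hat\pi)>1/6)\ge1/5$ on some instance.*

*Proof.* Draw $\theta$ and the splits uniformly. For each $j$, draw a fresh real state in $X_j$ and let $\hat\theta_j$ be an action sampled from $\hat\pi$ there. Then $\mathbb EW=d^{-1}\sum_j\mathbb P(\hat\theta_j\ne\theta_j)$.

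This experiment draws at most $k=2n+d$ states from $X$. They are distinct with probability at least $1-k^2/M$. On that event, symmetry of the random splits makes them uniform over distinct tuples in the given blocks, whatever their types. The experiment is therefore within total variation $2k^2/M$ of one in which these states are drawn independently and uniformly from their blocks.

In the latter experiment, $\hat\theta$ is a randomized function of the reduced dataset. By (ii) and Pinsker's inequality, each coordinate is wrong with probability at least $(1-1/4)/2=3/8$. For large $M$, some instance thus has $\mathbb EW\ge1/3$. The claim follows from $W\le1$. ∎

## C Omitted proofs in Section 3

### C.1 Proof of Proposition 1

For a policy $\pi$, the matrix $\Gamma^\pi=(1-\gamma)(I-\gamma\mathcal P^\pi)^{-1}$ is stochastic and satisfies $\Gamma^\pi(I-\mathcal P^\pi)=(I-\Gamma^\pi\mathcal P^\pi)/K$. Right multiplication by $\Gamma^\pi$ preserves each $\mathcal R(\rho')$.

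Let $\pi_\star$ be greedy for $Q^\star$. The optimality equation gives $r\le g^\star+(I-\mathcal P^\pi)Q^\star$. Hence
$$\Gamma^\pi r\le g^\star+(I-\Gamma^\pi\mathcal P^\pi)Q^\star/K,\qquad\text{with equality for }\pi=\pi_\star. \tag{2}$$

(a) Let $\omega$ be a row of $\mathcal P_*^\pi$. It is stationary for $\mathcal P^\pi$, so it lies in $\mathcal R(\rho)$ by Lemma 2. Since $e_f=r+\gamma\mathcal P^\pi f-f$, we have $\omega r=\omega e_f+\omega f/K$.

Also, $f+e_f\ge r+\gamma\mathcal P^{\pi_\star}f$, so $f/K\ge\Gamma^{\pi_\star}(r-e_f)$. With (2), this gives
$$g^\star-\omega r\le\omega(\Gamma^{\pi_\star}-I)e_f+\omega(\Gamma^{\pi_\star}\mathcal P^{\pi_\star}-I)Q^\star/K .$$
Every distribution on the right lies in $\mathcal R(\rho)$. Each $\omega'\in\mathcal R(\rho)$ satisfies $\omega'|Q^\star|\le\|Q^\star\|_{p,\omega'}\le H$, which proves (a).

(b) Let $\pi_\gamma$ be a deterministic greedy policy of $Q_\gamma$. Then $Q_\gamma=K\Gamma^{\pi_\gamma}r\ge K\Gamma^{\pi_\star}r$, so (2) gives
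$$|Q_\gamma-Kg^\star|\le|Q^\star|+\Gamma^{\pi_\star}\mathcal P^{\pi_\star}|Q^\star|+\Gamma^{\pi_\gamma}\mathcal P^{\pi_\gamma}|Q^\star| .$$
By Jensen's inequality, each term has $L_p$ norm at most $C_{\mu,\rho'}^{1/p}B$ under every distribution in $\mathcal R(\rho')$. Apply this to $\omega$ with its action redrawn from $\pi_\gamma$. ∎

### C.2 Proof of Proposition 2

Condition (1) is preserved when $\sigma$ increases, so we may take $\sigma^2=n\eta^2/(C\ell)$. Since $2K\eta\le H$, we have
$$\sigma^2\ge2K\eta t,\qquad\lambda=\frac{\eta}{2\sigma^2}\le\frac1{4K},\qquad\frac{\ell}{\lambda n}=\frac{2\eta}C .$$
Write $\mathbb E_n$ for the empirical mean.

**A good candidate.** By Assumption 3, the $m$-th iterate of $f\mapsto T(\gamma f)$ from $0$ lies in $\mathcal F_m$. It is bounded by $K$ and is within $K\gamma^m\le\eta$ of $Q_\gamma$. So some $f^\circ\in\mathcal G$ is within $2\eta$ of $Q_\gamma$. It satisfies
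$$|e_{f^\circ}|\le4\eta,\qquad|\Delta_i(f^\circ)-\xi_i|\le4\eta,$$
where $\xi_i=\Delta_i(Q_\gamma)$ is the noise of the $i$-th transition.

**Concentration.** For $f\in\mathcal G$, we have $|\Delta_i(f)|\le2K$. In both sampling models, the mean of $\Delta_i(f)$ given $x_i$ and the earlier transitions is $e_f(x_i)$.

Let $w=w_{f,f'}$ and $u_i=\pm\lambda w(x_i)\Delta_i(f)$, so that $|u_i|\le1/2$. Since $e^{u-u^2}\le1+u$ on this range, the process
$$\exp\sum_{i\le k}\big(u_i-u_i^2\mp\lambda w(x_i)e_f(x_i)\big)$$
is a supermartingale. By Markov's inequality, with probability at least $1-2N^2e^{-\ell}$, all pairs $f,f'$ satisfy
$$\big|\mathbb E_n[w(\Delta(f)-e_f)]\big|\le\lambda\mathbb E_n[|w|\Delta(f)^2]+2\eta/C. \tag{3}$$

**The score bounds the residual.** Given $f\in\mathcal G$, Assumption 3 provides $f'\in\mathcal G'$ within $\eta$ of $T(\gamma f)$. For this $f'$,
$$we_f-7\eta|w|\ge(|f'-f|-8\eta)_+\ge(|e_f|-9\eta)_+ .$$
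By (3), $\Phi(f)\ge\mathbb E_n(|e_f|-9\eta)_+-2\eta/C$.

**The good candidate has a small score.** We have $2\lambda\Delta_i(f^\circ)^2\le4\lambda\xi_i^2+64\lambda\eta^2\le4\lambda\xi_i^2+\eta$. By (3),
$$\Phi(f^\circ)\le\mathbb E_n(4\lambda\xi^2-2\eta)_++\frac{2\eta}C=\frac{2\eta}{\sigma^2}\mathbb E_n(\xi^2-\sigma^2)_++\frac{2\eta}C .$$

**From empirical to population means.** Apply Lemma 3 to $(\xi^2-\sigma^2)_+\le4K^2$ and to the functions $(|e_f|-9\eta)_+\le2K$ for $f\in\mathcal G$. The total failure probability, including (3), is at most $4tN^2e^{-\ell}+\delta/2=\delta$. Outside the failure event,
$$\mathbb E_n(\xi^2-\sigma^2)_+\le\frac{2\sigma^2}C+\frac{4K^2t\eta^2}{C\sigma^2}\le\frac{3\sigma^2}C .$$
Since $\Phi(\hat f)\le\Phi(f^\circ)$, we get $\mathbb E_n(|e_{\hat f}|-9\eta)_+\le10\eta/C$. Therefore
$$\mu(|e_{\hat f}|-9\eta)_+\le\frac{20\eta}C+\frac{4Kt\eta^2}{C\sigma^2}\le\frac{22\eta}C .$$
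Every $\omega\le C\mu$ then has $\|e_{\hat f}\|_{1,\omega}\le31\eta$. By Proposition 1(a), the policy error is at most $62\eta+\epsilon/3\le\epsilon$. ∎

## D Omitted proofs in Section 4

### D.1 Proof of Theorem 1

We verify (1) for $\sigma^2=4K^2\psi^{\min\{1,2/p\}}$. Since $\psi\ge\epsilon^p$, we have $\sigma^2\ge4K^2\epsilon^2\ge H$. If $\psi=1$, then $\xi^2\le\sigma^2$ and (1) holds.

Otherwise, Jensen's inequality and Proposition 1(b) with $\rho'=\mu$ give
$$\mathbb E|\xi|^p\le6^pC'B^p=\psi K^p/C .$$

- If $p\le2$, then $\mathbb E\xi^2\le(2K)^{2-p}\psi K^p/C\le\sigma^2/C$.
- If $p\ge2$, then $\mathbb E(\xi^2-\sigma^2)_+\le\sigma^{2-p}\psi K^p/C\le\sigma^2/C$.

Proposition 2 applies, and $C\sigma^2/\eta^2=\mathcal O(n_\star)$. ∎

### D.2 Proof of Theorem 2

**Parameters.** Set $\alpha=6\epsilon$ and $b=80\epsilon/H$. Set $(q,h)=(\psi,1)$ if $p\le2$, and $(q,h)=(1,\psi^{1/p})$ if $p>2$. In both cases $qh\ge4000\epsilon^2$, and
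$$qh^p=\psi,\qquad qh^2=\psi^{\min\{1,2/p\}},\qquad\alpha b\le qh/8 .$$

**The MDP.** The states are $X$ and five more states $o,y_+,y_-,z_+,z_-$. The actions are $a=\pm1$. The reward is $0$ on $X\cup\{o\}$, $\pm\alpha$ at $y_\pm$, and $\pm h$ at $z_\pm$.

Let $\theta(s)=\theta_j$ on $X_j$, let $\theta(o)=1$, and write $u=a\theta(s)$. To *restart* is to move to a uniformly random real state.

| State | Transitions |
|---|---|
| real, or $o$ | $y_u$ with probability $b$; otherwise restart |
| decoy | $y_{-u}$ with probability $b$; $z_\pm$ with probability $q/4\pm u\alpha b/h$; otherwise restart |
| $y_\pm$ | restart with probability $b$; otherwise stay |
| $z_\pm$ | $y_a$ with probability $b$; otherwise stay |

The MDP is unichain. Under any policy, the stationary distribution gives mass $1/2$ to the real states, $(1-W)/2$ to $y_+$, and $W/2$ to $y_-$. Hence
$$g^\star=\alpha/2,\qquad g^\star-g^\pi=6\epsilon\,W(\pi). \tag{4}$$

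**Function spaces.** Let $\mathcal F$ consist of the functions
$$f(s,a)=\begin{cases}v+a\theta'(s)w,&s\in X\cup\{o\},\\ v_y\pm\alpha\phi,&s=y_\pm,\\ v+aw\pm h\phi,&s=z_\pm,\end{cases}$$
with $v,w,v_y,\phi\in\mathbb R$ and $\theta'\in\{\pm1\}^d$. Let $\bar v=v+|w|$. Then $V_f=\bar v$ on $X\cup\{o\}$ and $V_f(z_\pm)=\bar v\pm h\phi$. At a decoy,
$$PV_f=(1-b)\bar v+b(v_y-u\alpha\phi)+2u\alpha b\phi=(1-b)\bar v+b(v_y+u\alpha\phi),$$
which is also its value at a real state of the same block. Computing the other rows in the same way shows that $Tf\in\mathcal F$, with signs $\theta$ and parameters
$$v^+=(1-b)\bar v+bv_y,\quad w^+=b\alpha\phi,\quad v_y^+=(1-b)v_y+b\bar v,\quad\phi^+=1+(1-b)\phi .$$

The set $\mathcal F$ does not depend on the instance and is a union of $2^d$ subspaces of dimension at most four. So $\mathcal F_k=\{f\in\mathcal F:\|f\|_\infty\le k\}$ satisfies Assumption 3. By the volumetric covering bound, these spaces have dimension at most $d$.

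**Coverage.** Under $\mu$, the action is uniform and the state has

- mass $4/C$ spread uniformly over $X$,
- mass $2/C$ at each of $y_\pm$,
- mass $\mu_z=2q/(CC')$ at each of $z_\pm$,
- the remaining mass at $o$.

Let $\rho$ be the point mass at $(o,1)$. Every next-state distribution avoids $o$ and the decoys, and gives equal mass to all real states. The density ratio on the real states and on $y_\pm$ is therefore at most $C$. Since $z_\pm$ cannot be reached from $\rho$, we have $C_{\mu,\rho}\le C$.

Starting from $\mu$, each of $z_\pm$ has mass at most $\mu_z+q/(2C)$ at all times. For finite $C'$, the density ratio there is at most $2+C'/2\le C'$. Hence $C_{\mu,\mu}\le C'$.

**Bias moment.** The parameters $(v,w,v_y,\phi)=(-\alpha,\alpha,-\alpha/(2b),1/b)$ with signs $\theta$ solve $TQ^\star=Q^\star+\alpha/2$. By Minkowski's inequality and $qh^p\le C'\epsilon^p$,
$$\|Q^\star\|_{p,\mu}\le2\alpha+\Big(\frac4C\Big)^{1/p}\frac{3\alpha}{2b}+\Big(\frac{4q}{CC'}\Big)^{1/p}\frac hb\le12\epsilon+\frac{40\epsilon}{C^{1/p}b}\le B .$$

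**Information.** Condition (i) of Lemma 4 holds by construction. A sampled state in $X_j$ is real or decoy with equal probability. In the reduced dataset, it therefore moves to each of $y_\pm$ with probability $b/2$, and to $z_\pm$ with probability
$$\frac q8\pm\frac{u\alpha b}{2h}\ \ge\ \frac q{16}.$$
No other probability depends on $\theta$. A sample starts in $X_j$ with probability $4/(Cd)$. Bounding KL divergence by $\chi^2$ divergence, flipping $\theta_j$ costs at most
$$n\cdot\frac4{Cd}\cdot\frac{32\alpha^2b^2}{qh^2}=128\cdot480^2\,\frac{n}{n_\star d} .$$
This is at most $1/8$ for small $c$. Lemma 4 and (4) complete the proof. ∎

## E Omitted proofs in Section 5

### E.1 Proof of Lemma 1

By Lemma 2, $\mu\in\mathcal R(\rho)$. By Lemma 2 and Proposition 1(b), every history-dependent policy started from $\mu$ satisfies
$$\mathbb E|U(s_k)|\le3H\qquad\text{for all }k. \tag{5}$$

Since $PV_{Q_\gamma}-Q_\gamma=PV_{Q_\gamma}/K-r\in[-2,2]$, we have
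$$D(s,a):=U(s)-PU(s,a)+2\ge0,\qquad PU(s,\pi_\gamma(s))\ge U(s)-2. \tag{6}$$
Stationarity gives $\mu D=2$ and
$$\mathbb E\xi^2\le\mu\big[U^2-(PU)^2\big]\le2\mu\big[U(U-PU)\big]\le2\mu[U_+D]+12H. \tag{7}$$

Fix $L\ge4$ and let $J=\lfloor L/4\rfloor\ge L/8$. Run the behavior policy from $x_0\sim\mu$. Let $\tau$ be the first $k\ge1$ with $U(s_k)>L$, and let $E=\{\tau\le J\}$. By stationarity, $D\ge0$, and optional stopping,
$$J\,\mu\big[D\mathbf 1\{U>L\}\big]\le\mathbb E\Big[\mathbf 1_E\sum_{k=\tau}^JD(x_k)\Big]=\mathbb E\Big[\mathbf 1_E\big(U(s_\tau)-U(s_{J+1})+2(J+1-\tau)\big)\Big].$$
By (5), the right side is at most $\mathbb E[\mathbf 1_E(U(s_\tau)+2J)]+3H$.

Now consider the policy that switches from $\pi_b$ to $\pi_\gamma$ at time $\tau$. By (6), on $E$ its conditional mean of $U(s_{J+1})$ is at least $U(s_\tau)-2J$. Applying (5) to this policy gives
$$\mathbb E\big[\mathbf 1_E(U(s_\tau)-2J)\big]\le3H .$$
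Since $U(s_\tau)>4J$ on $E$, we have $U(s_\tau)+2J\le3(U(s_\tau)-2J)$ there. It follows that
$$\mu\big[D\mathbf 1\{U>L\}\big]\le12H/J\le96H/L .$$

For $L<4$, use the bound $\mu D=2$ instead. Integrating over $0\le L\le2K$ gives $\mu[U_+D]\le8+96H\ln(K/2)$. By (7) and $H\ge1$,
$$\mathbb E\xi^2\le16+12H+192H\ln(K/2)\le192H\ln K .\qquad∎$$

### E.2 Proof of Theorem 3

By Lemma 1, $\sigma^2=192CH\ln K+Ht$ satisfies (1). Apply Proposition 2. ∎

### E.3 Proof of Theorem 4

**The MDP.** Set $\alpha=24\epsilon$, $b=768/H$, and $\kappa=2C/H$. Then $\alpha\le1/2$, $b\le\kappa\le1/6$, and $b/\kappa=384/C$.

The states are $X$ and $y_\pm$. The reward is $0$ on $X$ and $\pm1$ at $y_\pm$. The actions are $-1,0,1$, with the following transitions.

- Action $0$ moves to $y_-$ with probability $6\kappa$.
- At $y_\pm$, a nonzero action moves to a uniform state of $X$ with probability $b(1\mp\alpha)$.
- In $X_j$, a nonzero action $a$ moves to $y_\pm$ with probability $(\zeta\pm a\theta_j\alpha b)/2$. Here $\zeta=b$ at real states and $\zeta=\kappa$ at decoys.

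With the remaining probability, $y_\pm$ stays in place, and a state of $X$ is redrawn uniformly among all states of its type.

**Function spaces.** Let $F_\theta(s,a)$ be the expected reward of the next state. It equals

- $(1-6\kappa)r(s)-6\kappa$ for $a=0$,
- $(1-b)r(s)+\alpha b$ at $y_\pm$ for $a\ne0$,
- $a\theta_j\alpha b$ in $X_j$ for $a\ne0$.

Thus $F_\theta$ does not depend on the splits, and $\max_aF_\theta(\cdot,a)=(1-b)r+\alpha b$. Let
$$\mathcal F=\{v+\phi r+wF_{\theta'}:\ v\in\mathbb R,\ \phi,w\ge0,\ \theta'\in\{\pm1\}^d\}.$$
For such a function,
$$Tf=(v+w\alpha b)+r+\big(\phi+(1-b)w\big)F_\theta\in\mathcal F .$$
As in Appendix D.2, the sup-norm balls of $\mathcal F$ satisfy Assumption 3 and have dimension at most $d$. The same formula shows that $g^\star=\alpha$, with solution
$$Q^\star=r-\alpha+(F_\theta+1)/b .$$

**Mixing and coverage.** Under the uniform behavior policy, the state chain does not depend on $\theta$. From every state, the next state is $y_-$ with probability at least $2\kappa$. Hence $\beta_k\le(1-2\kappa)^k\le e^{-4Ck/H}$.

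Let $\nu$ be the stationary distribution. Balancing the flows at $y_-$ gives $1-\nu(y_-)\le b/(2\kappa)\le1/2$. The two types receive the same inflow $\iota\ge b/6$, and the remaining balance equations give
$$\nu(\mathrm{real})=\frac{\iota}{2\kappa+2b/3},\qquad\nu(\mathrm{decoy})=\frac{3\iota}{8\kappa},\qquad\nu(y_+)\ge\frac{\nu(\mathrm{decoy})}8 .$$
Each of the four groups $y_-$, $y_+$, real, and decoy thus has mass at least $b/(128\kappa)=3/C$. All next-state distributions are uniform within groups, so $C_{\mu,\rho}\le C$ for every $\rho$. We also have $\nu(\mathrm{decoy})\ge\nu(X)/3$.

**Bias moment.** We have $|Q^\star|\le2+(2/b)\mathbf 1\{s\ne y_-\}$. Since $H\ge12C$ implies $B\ge12$,
$$\|Q^\star\|_{p,\mu}\le2+\frac2b\Big(\frac{192}C\Big)^{1/p}\le2+\frac B2\le B .$$

**An $\epsilon$-optimal policy has $W\le1/6$.** The gap $V_{Q^\star}-Q^\star$ is nonnegative. It is at least $2\alpha$ for $a\ne\theta_j$ in $X_j$. For action $0$, it is at least $6\kappa/b$ in $X$ and at least $1$ at $y_\pm$.

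Let $\omega$ be a stationary distribution of an $\epsilon$-optimal policy. The mean gap under $\omega$ is $g^\star-\omega r\le\epsilon$. Let $bJ$ be the flow into each type under $\omega$. The gap bounds for action $0$ and flow balance give
$$J\ge\frac{\omega(y_+)+\omega(y_-)-\epsilon}4,\qquad J\le\omega(\mathrm{real})+\epsilon,\qquad\omega(\mathrm{decoy})\le J .$$
Adding the masses yields $1\le6\omega(\mathrm{real})+6\epsilon$, so $\omega(\mathrm{real})\ge1/8$. Therefore $\epsilon\ge2\alpha W/8=6\epsilon W$.

**Information.** Condition (i) of Lemma 4 holds by construction. We check (ii), first for a trajectory.

Call a maximal run of consecutive times in $X$ a *stay*. The type is fixed during a stay. At its start, the conditional probability of a decoy is at least $1/3$. Each further step in $X$ multiplies the posterior odds of a decoy by $1$ or by $(1-\kappa)/(1-b)$, depending on the action. After $k$ such steps, the posterior probability of a decoy given the reduced history is therefore at least $(1-\kappa)^k/3$. It does not depend on $\theta$.

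The posterior mean $\bar\zeta$ of $\zeta$ thus satisfies
$$\bar\zeta\ge\max\{b,\ \kappa(1-\kappa)^k/3\}.$$
Flipping $\theta_j$ only exchanges the probabilities $(\bar\zeta\pm\alpha b)/2$ of the two exits from $X_j$. The conditional KL divergence is at most
$$\frac{8\alpha^2b^2}{\bar\zeta}\le\frac{24\alpha^2b^2}{\kappa(1-\kappa)^k}. \tag{8}$$

The expected number of stays is at most $1+nb$. A stay survives $k$ steps with probability at most $(1-2\kappa)^k$, and its current block is uniform. By the chain rule, the total KL divergence is at most
$$\frac{1+nb}d\cdot\frac{24\alpha^2b^2}\kappa\sum_{k\ge0}\Big(\frac{1-2\kappa}{1-\kappa}\Big)^k\le24\alpha^2+\frac{24n\alpha^2b^3}{d\kappa^2}. \tag{9}$$
For IID data, (8) with $k=0$ and $\nu(X)\le b/(2\kappa)$ give the same bound.

The first term of (9) is below $1/16$. The second is a universal constant times $n\epsilon^2/(C^2Hd)$, so it is below $1/16$ for small $c$. Lemma 4 completes the proof. ∎
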